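# A SHORT CONVERGENCE PROOF FOR MEDIAN-BASED POLICY GRADIENT UNDER BYZANTINE ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MMPG method of Cao and Lai defends cooperative reinforcement learning against Byzantine agents by taking the geometric median of their policy gradients. Its analysis counts, in each iteration, the agents whose estimates are accurate. In this paper, we give a short, self-contained proof of the convergence theorem that involves no counting. It combines a sharp mean-square inequality for the geometric median with one application of Markov's inequality to the whole run. It also gives a smaller failure probability.

## 1. INTRODUCTION

In distributed reinforcement learning, a controller improves a policy using gradients reported by many agents, some of whom may lie. Several methods tolerate such agents. [1] combined filtering with variance reduction. [2] obtained global guarantees for a Hessian-aided method with resilient averaging. Cao and Lai [3] proposed MMPG, which replaces the sum of the reports by a geometric median. Their Theorem 1 bounds the average squared gradient norm along the run with high probability.

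The proof outlined in [3] draws on earlier work. [4] bounded the error of one policy gradient estimate by the martingale inequality of Pinelis [5]. [6] and [7] used a binomial tail bound to show that most estimates lie in a small ball, and a geometric lemma to place the median near that ball. These steps control one iteration. Passing to $K$ iterations by a union bound multiplies the failure probability by $K$, a factor absent from the theorem of [3].

Another approach bounds the squared error of the median by the mean squared error of the honest agents [8, 9]. When a fraction $\beta$ of the reports is corrupt, it gives the coefficient $C_\beta^2$, where
$$C_\beta=\frac{2(1-\beta)}{1-2\beta}.$$
The theorem of [3] has the smaller coefficient $C_\beta$.

In this paper, we show that the mean-square inequality holds with $C_\beta$ itself. It then suffices to bound a single random variable, the total squared sampling noise. This removes the martingale inequality, the counting event, the binomial tail and the union bound. The remaining descent and truncation estimates are standard, and we prove them too.

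The statement printed in [3] needs three repairs, which Section 5 shows to be necessary.

1. Its leading coefficient $2M_L/K$ is right for the step size $\alpha=1/M_L$. For smaller steps we use $2/(\alpha K)$.
2. $M_L$ must be a smoothness constant of the loss, as intended. The formula printed for it is not always one.
3. The noise radius $\sigma_{N,\delta/K}$ is never defined. We use a radius of the form given in [4]. Section 5 also treats other choices.

## 2. MODEL

There are $M$ agents and a Markov decision process with discount factor $\gamma\in(0,1)$. Actions follow a policy $\pi(a|s;\theta)$ with $\theta\in\mathbb R^d$, and agent $m$ has loss $l_m$. The objective is
$$L(\theta)=\mathbb E_\theta\sum_{t=0}^\infty\gamma^t\sum_{m=1}^M l_m(s_t,a_t).$$
Agent $m$ samples $N$ independent trajectories and forms the G(PO)MDP estimate. We denote $M$ times this estimate by
$$X_m(\theta)=\frac MN\sum_{n=1}^N\sum_{t=0}^T\Big(\sum_{\tau=0}^t\nabla\log\pi(a_\tau^n|s_\tau^n;\theta)\Big)\gamma^t l_m(s_t^n,a_t^n).$$
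The truncated gradient is $\nabla_TL(\theta)=\frac1M\sum_m\mathbb EX_m(\theta)$.

Given the past, the agents draw fresh batches independently of one another. This independence is also implicit in [3, Lemma 5]. We assign a batch to every agent, whether or not it reports truthfully.

In iteration $k$, an attacker replaces at most $q<M/2$ reports by arbitrary vectors. It may choose which ones after seeing all samples drawn so far. The other agents form the honest set $H_k$.

For a run of $K$ iterations with parameters $\beta$ and $\delta$, we write
$$p=\frac\delta K,\qquad b=\beta-\frac qM,\qquad D(b\|p)=b\log\frac bp+(1-b)\log\frac{1-b}{1-p}.$$

## 3. ALGORITHM

A geometric median of $x_1,\dots,x_M\in\mathbb R^d$ is any minimizer of $x\mapsto\sum_m\|x-x_m\|$.

**Algorithm 1 (MMPG [3]).** Start from $\theta^1$. For $k=1,\dots,K$:

1. The controller broadcasts $\theta^k$.
2. It collects scaled reports $x_1^k,\dots,x_M^k$, where $x_m^k=X_m(\theta^k)$ for $m\in H_k$.
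3. It computes their geometric median $g^k$ and sets $\theta^{k+1}=\theta^k-\alpha g^k$.

The following inequality is the key to our proof. The idea of moving the median slightly toward the target is from Minsker [6, Lemma 2.1(a)]. He applies it to points in a common ball, whereas we charge each point its own squared distance.

**Lemma 1.** *Let $g$ be a geometric median of $x_1,\dots,x_M$, and let $0\le\beta<1/2$. For every $z\in\mathbb R^d$ and every index set $H$ with $|H|\ge(1-\beta)M$,*
$$\|g-z\|^2\le\frac{C_\beta}{|H|}\sum_{m\in H}\|x_m-z\|^2.$$

*Proof.* We may assume $g\ne z$ and normalize so that $z=0$ and $\|g\|=1$. Let $v_m$ be the right derivative of $t\mapsto\|(1-t)g-x_m\|$ at $0$. Then $v_m\le1$, and $\sum_mv_m\ge0$ because $g$ is a minimizer. We claim that
$$v_m\le2\|x_m\|^2-1.$$
This is clear if $\|x_m\|\ge1$. Otherwise $v_m=-\cos\phi$, where $\phi$ is the angle between $g$ and $g-x_m$, which is less than a right angle. The line through $g$ and $x_m$ has distance $\sin\phi$ from the origin, so $\sin\phi\le\|x_m\|$. Hence $v_m\le-\cos^2\phi\le\|x_m\|^2-1$.

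Using the claim on $H$ and $v_m\le1$ elsewhere gives
$$0\le2\sum_{m\in H}\|x_m\|^2-|H|+(M-|H|).$$
Therefore $\frac1{|H|}\sum_{m\in H}\|x_m\|^2\ge1-\frac M{2|H|}\ge\frac1{C_\beta}$. ∎

The constant is sharp. Equality holds if half of the points equal $z$, the others equal $g$, and $H$ has size $(1-\beta)M$ and contains the first half.

## 4. CONVERGENCE ANALYSIS

We use the two assumptions of [3].

**Assumption 1.** *Every loss $l_m$ takes values in $[0,\bar l]$.*

**Assumption 2.** *For all $s,a,\theta,i,j$, we have $\|\nabla\log\pi(a|s;\theta)\|\le G$ and $|\partial_i\partial_j\log\pi(a|s;\theta)|\le F$.*

In particular, the operator norm of $\nabla^2\log\pi$ has a bound $F'\le dF$. We first record the usual truncation and smoothness estimates (compare [4]).

**Lemma 2.** *For every $\theta$,*
$$\|\nabla L-\nabla_TL\|\le\sigma_T:=MG\bar l\Big(T+\frac\gamma{1-\gamma}\Big)\frac{\gamma^T}{1-\gamma},\tag{1}$$
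$$\|\nabla^2L\|\le\Big(F'+G^2+\frac{2\gamma G^2}{1-\gamma}\Big)\frac{M\bar l}{2(1-\gamma)^2}.\tag{2}$$

*Proof.* Put $c_t=\sum_ml_m(s_t,a_t)-M\bar l/2$ and $\psi_t=\sum_{\tau\le t}\nabla\log\pi(a_\tau|s_\tau;\theta)$. Then $|c_t|\le M\bar l/2$, $\|\psi_t\|\le(t+1)G$ and $\|\nabla\psi_t\|\le(t+1)F'$. These bounds justify differentiating term by term under the expectation:
$$\nabla L=\sum_{t\ge0}\gamma^t\,\mathbb E[c_t\psi_t],\qquad\nabla^2L=\sum_{t\ge0}\gamma^t\,\mathbb E[c_t(\psi_t\psi_t^\top+\nabla\psi_t)].$$
Since $\mathbb E\psi_t=0$, the terms $t\le T$ of the first series sum to $\nabla_TL$. The rest has norm at most $MG\bar l\sum_{t\ge T}t\gamma^t=\sigma_T$, because $(t+1)/2\le t$ for $t\ge1$. The second series has norm at most $\frac{M\bar l}2\sum_t\gamma^t\big((t+1)^2G^2+(t+1)F'\big)$, which is the right side of (2). ∎

Each $X_m(\theta)$ is an average of $N$ i.i.d. vectors of norm at most
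$$B=MG\bar l\sum_{t\ge0}(t+1)\gamma^t=\frac{MG\bar l}{(1-\gamma)^2}.$$
We bound its noise by Gaussian linearization, a standard device (see, e.g., [10]).

**Lemma 3.** *The noise $\xi=X_m(\theta)-\mathbb EX_m(\theta)$ satisfies $\mathbb E\exp\big(N\|\xi\|^2/(8B^2)\big)\le\sqrt2$.*

*Proof.* For a bounded real random variable $U$, Jensen's inequality, AM–GM and $\cosh u\le e^{u^2/2}$ give
$$\mathbb Ee^{U-\mathbb EU}\le\mathbb Ee^U\,\mathbb Ee^{-U}\le(\mathbb E\cosh U)^2\le\mathbb Ee^{U^2}.$$
Let $Y$ be one of the $N$ averaged vectors, and let $w$ be an independent standard Gaussian vector. For fixed $w$, apply this bound to $U=\langle w,Y\rangle/(2B\sqrt N)$. Then
$$\mathbb Ee^{N\|\xi\|^2/(8B^2)}=\mathbb Ee^{\sqrt N\langle w,\xi\rangle/(2B)}\le\mathbb E_w\big(\mathbb E_Ye^{U^2}\big)^N\le\mathbb Ee^{\langle w,Y\rangle^2/(4B^2)}.$$
Given $Y$, the variable $\langle w,Y\rangle/B$ is a centered Gaussian of variance at most $1$. So the last expectation is at most $(1-\frac12)^{-1/2}$. ∎

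Call $\sigma$ a *$p$-radius* if $\Pr(\|X_m(\theta)-\nabla_TL(\theta)\|>\sigma)\le p$ for all $m$ and $\theta$. This is the property that [3, Lemma 4] asserts for $\sigma_{N,p}$. We take
$$\sigma_{N,p}=\zeta+\nu,\qquad\nu^2=\frac{8B^2\log(2/p)}N,\qquad\zeta=\sup_{m,\theta}\|\mathbb EX_m(\theta)-\nabla_TL(\theta)\|,$$
which is a $p$-radius by Lemma 3.

Here $\nu^2$ is the expression $2V^2\log(2K/\delta)/N$ of [4, Lemma 2], with the one-trajectory deviation bound $V=2B$. The term $\zeta$ vanishes when the agents share a loss. In general it cannot be omitted from a $p$-radius, since $X_m\to\mathbb EX_m$ as $N\to\infty$.

Let $M_L$ be any Lipschitz constant of $\nabla L$, such as the right side of (2), and let $\mathbb V^1=L(\theta^1)-\inf L$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $0<\alpha\le1/M_L$, $\beta\in(q/M,1/2)$ and $0<\delta/K\le\beta-q/M$. Then*
$$\frac1K\sum_{k=1}^K\|\nabla L(\theta^k)\|^2\le\frac{2\mathbb V^1}{\alpha K}+2C_\beta\sigma_{N,\delta/K}^2+2\sigma_T^2\tag{3}$$
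*with probability at least*
$$1-(\delta/K)^{KM/2}\ \ge\ 1-e^{-MD(\beta-q/M\,\|\,\delta/K)}.$$
*For $\alpha=1/M_L$, the first term of the bound is $2M_L\mathbb V^1/K$.*

*Proof.* Smoothness and $\alpha M_L\le1$ give
$$L(\theta^{k+1})-L(\theta^k)\le-\alpha\langle\nabla L(\theta^k),g^k\rangle+\frac\alpha2\|g^k\|^2=\frac\alpha2\Big(\|g^k-\nabla L(\theta^k)\|^2-\|\nabla L(\theta^k)\|^2\Big).$$
Summing over $k$ and using (1), we obtain
$$\frac1K\sum_k\|\nabla L(\theta^k)\|^2\le\frac{2\mathbb V^1}{\alpha K}+2\Delta+2\sigma_T^2,\qquad\Delta:=\frac1K\sum_k\|g^k-\nabla_TL(\theta^k)\|^2.\tag{4}$$

Let $\xi_m^k$ be the noise of agent $m$ in iteration $k$, and let $W=\sum_{k,m}\|\xi_m^k\|^2$, summed over all agents. As is usual for stochastic gradient methods [11], we control $W$ through an exponential moment. Given the past, the $M$ noises of an iteration are independent and satisfy Lemma 3. Conditioning successively gives $\mathbb Ee^{NW/(8B^2)}\le2^{KM/2}$. By Markov's inequality,
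$$\Pr\big(W>KM\nu^2/2\big)\le2^{KM/2}(p/2)^{KM/2}=p^{KM/2}.$$

Suppose that $W\le KM\nu^2/2$. We have $|H_k|\ge(1-\beta)M>M/2$, so Lemma 1 and Minkowski's inequality give
$$\Delta\le C_\beta\sum_k\sum_{m\in H_k}\frac{(\zeta+\|\xi_m^k\|)^2}{K|H_k|}\le C_\beta\Big(\zeta+\sqrt{\frac{2W}{KM}}\Big)^2\le C_\beta\sigma_{N,p}^2.$$
With (4), this proves (3). Finally, $p\le b<1/2$ implies $D(b\|p)\le b\log(b/p)\le\frac12\log(1/p)$. Hence $p^{KM/2}\le e^{-KMD(b\|p)}\le e^{-MD(b\|p)}$. ∎

## 5. EXAMPLES AND OTHER RADII

This section concerns the statement of the theorem and is not needed for its proof.

Both examples have $d=M=1$, $q=0$, $\beta=1/4$, $\delta=1/8$, $\theta^1=0$ and actions $a=\pm1$. After one action, the process enters an absorbing state with zero loss and a fixed policy. The assumptions hold with $\bar l=G=1$ and $F=2$. Since $p<b$, the success probability claimed in [3] is positive.

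**Example 1 (step size and smoothness constant).** Take $\pi(a;\theta)=\frac12+\frac a4\sin\theta$ and loss $\mathbf 1\{a=1\}$, so that $L'(0)^2=1/16$.

Choose $K$, and then $N$ and $T$, so large that $2M_L\mathbb V^1/K+2C_\beta\sigma_{N,p}^2+2\sigma_T^2<1/32$. As $\alpha\to0$, the left side of (3) tends to $1/16$ uniformly over outcomes. So the coefficient $2M_L/K$ cannot serve for every $\alpha\le1/M_L$.

The formula for $M_L$ in [3] is the right side of (2) with $F$ in place of $F'$ and a factor $\gamma$ in place of $1/2$. It is therefore valid when $\gamma\ge1/2$ and $F$ bounds the operator norm. However, it tends to $0$ with $\gamma$. With that formula and $\alpha=1/M_L$, the bound fails surely for $K=1$, small $\gamma$, and large $N$ and $T$.

**Example 2 (the radius must be specified).** Let $\gamma=1/2$, $\alpha=1/M_L=1/10$, $K\ge2$ and $T=N\ge2$. There are two initial states.

- The *rare* state has probability $\eta=p/(2N)$, the policy of Example 1, and constant loss $1$.
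- The *common* state has policy $\frac12(1-aN^{-2}\cos N\theta)$ and loss $\mathbf 1\{a=1\}$.

Then $L'(\theta)=(1-\eta)\sin(N\theta)/(2N)$ and $\mathbb V^1=0$. A batch contains a rare trajectory with probability at most $p/2$. The contribution of the common trajectories to $X_1$ has mean $L'$ and variance at most $4/N^3$. By Chebyshev's inequality, $\sigma=(8/(pN^3))^{1/2}$ is a $p$-radius. With this radius and fixed $K$, the right side of (3) is $O(N^{-3})$.

Suppose that exactly one trajectory in the first $K-1$ iterations is rare. As $N\to\infty$, the probability of this event tends to $\lambda e^{-\lambda}>0.03$, where $\lambda=(K-1)/(16K)$. The iterate stays at $0$ until that trajectory occurs and then moves to $\pm\alpha/(2N)$. The left side of (3) is therefore at least a constant times $N^{-2}$, and (3) fails for large $N$. Yet $e^{-D(b\|p)}<0.03$ for large $K$.

So the probability in [3] cannot hold for every $p$-radius. We now show that it holds up to a factor $K$, by the counting argument of [6, 7]. No such factor is needed for radii of logarithmic form, whatever their constants.

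**Proposition 1.** *In Theorem 1, replace $\sigma_{N,p}$ by any $p$-radius $\sigma$.*

*(a) Inequality (3) holds with probability at least $1-Ke^{-MD(b\|p)}$.*

*(b) Suppose that $\sigma(u)=c_0+c_1\sqrt{\log(2/u)}$, with $c_0\ge0$ and $c_1>0$, is a $u$-radius for all $u\in(0,1)$. If $\sigma=\sigma(p)$, then (3) holds with probability at least $1-e^{-KMD(b\|p)}$.*

*Proof.* By (4), it suffices to show that $\Delta\le C_\beta\sigma^2$. For an agent and an iteration, write $r=\|X_m(\theta^k)-\nabla_TL(\theta^k)\|$. Bounds on the law of a single $r$ are conditional on the past. Put $\mu=\log\frac{b(1-p)}{p(1-b)}\ge0$ and $A=1-p+pe^\mu$, so that $Ae^{-\mu b}=e^{-D(b\|p)}$.

(a) The variable $y=\mathbf 1\{r>\sigma\}$ satisfies $\mathbb Ee^{\mu y}\le A$. By Markov's inequality, more than $bM$ agents have $r>\sigma$ in a given iteration with probability at most $e^{-MD(b\|p)}$. Otherwise at least $(1-\beta)M$ honest agents have $r\le\sigma$. Apply Lemma 1 to them and take a union bound over $k$.

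(b) Let $y=(1-b)(r^2/\sigma^2-1)_+$ and $\Lambda=\log(2/p)/(1-b)$. For $t\ge0$ we have $\sigma(pe^{-\Lambda t})^2\le\sigma^2(1+t/(1-b))$, so $\Pr(y>t)\le pe^{-\Lambda t}$. Also $\log(2/p)-\mu\ge\log(1/b)\ge1-b$, so $\Lambda\ge\mu+1$. Integrating the tail gives $\mathbb Ee^{\mu y}\le1+p\mu\le A$.

By Markov's inequality, the average of all $KM$ variables $y$ is at most $b$, except with probability at most $e^{-KMD(b\|p)}$. In that case, apply Lemma 1 with parameter $q/M$ to $M-q$ honest agents in each iteration. Since $1-b\ge1-2\beta$,
$$\Delta\le\frac{2\sigma^2}{M-2q}\Big(M-q+\frac{Mb}{1-2\beta}\Big)=C_\beta\sigma^2.\qquad∎$$

## 6. CONCLUSION

We have given a short proof of the MMPG convergence theorem, after necessary repairs to its statement. A sharp mean-square inequality handles the attackers deterministically, and one exponential moment handles the noise of the entire run. The proof keeps the error terms of [3] and lowers the failure probability to $(\delta/K)^{KM/2}$.
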